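\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pmon}{\Pi_{mon}}
\newcommand{\Pcoop}{\Pi_{coop}}

\begin{document}
\title{The Exact Cost of Permissionless Liquidity Provision with Private Costs and Known Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Permissionless Liquidity Provision with Private Costs}
\institute{}
\maketitle

\begin{abstract}
Liquidity providers (LPs) in an automated market maker share fees pro rata and lose profit by competing for them. Ma and Crapis showed that the price of anarchy of LP profit is $O(N)$ for $N$ identical, fully informed LPs facing affine demand. We determine its exact worst-case value, for every $N\ge2$, when risk-neutral LPs have private convex costs and private endowments, and fee revenue is any commonly known, nondecreasing, concave and differentiable function of liquidity. The benchmark is a monopolist who knows all costs. The price of anarchy equals $\frac12(\tau+\sqrt{\tau^2+N-1})$, where $\tau=2N-1$ if the LPs' information is independent and $\tau=N^2-N+1$ if it may be correlated. The linear bound therefore survives private information under independence, and becomes quadratic under correlation. Independent groups of $g$ LPs give the intermediate order $\Theta(gN)$. Against a cooperative whose members do not share their information, the exact factor is $N$ under any information structure, even if demand is uncertain.
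\end{abstract}

\section{Introduction}

An automated market maker (AMM) is a smart contract that trades out of a pool of tokens supplied by liquidity providers (LPs). Anyone may add to the pool, and each LP receives trading fees in proportion to its deposit. Deposits are costly. They tie up capital, and they lose value to arbitrageurs, a loss known as \emph{Loss-Versus-Rebalancing} (LVR) \cite{lvr}. An LP that deposits more takes fees away from the others, so the LPs together earn less than a single owner of the pool would.

Ma and Crapis \cite{mc} measure this loss by the price of anarchy, the ratio of monopoly profit to total equilibrium profit. Their main theorem states that it is $O(N)$ with $N$ LPs. In their model all LPs have the same linear cost, this cost is public, and trading volume is affine in liquidity. Yet the participants in a permissionless pool are anonymous. They differ in funding rates, hedging costs and capital, and they do not observe these quantities for each other. Their costs may also move together, for instance when they borrow from the same lender.

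In this work, each risk-neutral LP privately learns its endowment and a convex cost function before it deposits. Traders respond to liquidity until they reach a cap on their order size. The resulting fee revenue can be any nondecreasing concave function of liquidity that vanishes at zero and is differentiable at positive depths. We consider all Bayes--Nash equilibria, including mixed and correlated ones.

Our main result gives the exact price of anarchy when the revenue curve is commonly known and the monopolist knows all costs. For $N\ge 2$, write
\begin{equation}\label{eq:Lambda}
\Lambda(\tau)=\frac{\tau+\sqrt{\tau^2+N-1}}{2}.
\end{equation}
If the LPs' signals are independent, the price of anarchy is $\Lambda(2N-1)$, which lies between $2N-1$ and $2N-\frac78$. This extends the linear bound of \cite{mc} to private heterogeneous costs and general concave demand, with the best possible constant. If the signals may be correlated, the price of anarchy is $\Lambda(N^2-N+1)$, which lies within $\frac1{4N}$ of $N^2-N+1$. If the LPs form independent groups of size $g$, it is $\Theta(gN)$.

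We also locate the source of the loss beyond $N$. The factor $N$ holds under any information structure if the benchmark is a cooperative in which each member acts on its own signal. It also holds against the monopolist for the affine demand of \cite{mc}. A larger loss thus requires both dispersed information and demand that saturates.

Sections 2 and 3 describe the market and the game. Section 4 states the bounds. Section 5 shows by example that several assumptions are needed, and that with private costs the surplus of traders need not offset the loss. All proofs are in the appendix.

\subsection{Literature Review}

We build directly on \cite{mc}, whose traders follow \cite{jit} and whose adverse selection costs follow \cite{lvr}. Johnson et al.\ \cite{prorata} prove that the price of anarchy of a fixed concave pro-rata game with identical players grows as $\Omega(N)$. Later work studies equilibria among LPs in concentrated liquidity pools \cite{tang,belokon} and proportional contests for other blockchain resources \cite{garimidi,li}.

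The closest general bound comes from cost sharing. After a change of variables, pro-rata liquidity provision is an average cost sharing game. For such games, Moulin \cite{moulin} proves a guarantee of $1/N$ of the optimal surplus with heterogeneous players, under complete information and in pure strategies; see also \cite{harks}. We claim no novelty for that case of Theorem \ref{thm:main}(a). Tsitsiklis and Xu \cite{tx} bound the ratio of equilibrium profit to collusive profit in Cournot markets, in terms of the number of firms or the largest market share, also under complete information. We are not aware of earlier tight bounds for these games with private costs and arbitrary concave revenue.

Smoothness arguments carry many price of anarchy bounds over to independent private types without loss \cite{roughgarden,st}. No lossless transfer is possible here, because $\Lambda(2N-1)>N$. The Bayesian guarantees for proportional allocation in \cite{cv,cst} treat bids as transfers, whereas in our objective the cost of a deposit is a loss.

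Several of our tools are known. Replacing payoffs by their tangents at equilibrium goes back at least to Johari and Tsitsiklis \cite{jt}. The link between industry profit and the Herfindahl index is classical \cite{cw}, as is the representation of a concave function as a mixture of capped linear functions. Vives \cite{vives} separates losses due to market power from losses due to private information in Cournot markets, and our two benchmarks make a similar distinction. The new steps are the reduction in Lemma \ref{lem:reduction}, the sharp inequalities that we prove for it, and the matching instances.

\section{Model Setup}

We use the market of \cite{mc}. A constant product AMM exchanges a risky asset for a num\'eraire during an interval $[0,T]$ and charges a proportional fee $f\in(0,1)$. Fees are paid out to the LPs. The \emph{depth} $d$ of the pool is the amount of the risky asset deposited, and it is matched by $p_0d$ units of num\'eraire, where $p_0$ is the initial price. As in the demand formula of \cite{mc}, the volume in each block is evaluated at the price $p_0$ and the depth $d$.

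We write $R(d)$ for the expected fee revenue over $[0,T]$ at depth $d$. The curve $R$ may itself be random. We say that \emph{demand is known} if $R$ is deterministic. All random objects are jointly measurable on a standard Borel probability space, and conditional expectations are taken with regular conditional distributions. Endowments, and costs and revenues at feasible deposits, are bounded by a constant that may depend on the instance.

\section{Sequential Game}

The LPs first observe their signals and deposit simultaneously. Arbitrageurs and liquidity traders then trade in each block, and the LPs withdraw at time $T$.

\subsection{LP Deposits and Withdrawals}

There are $N\ge2$ risk-neutral LPs. LP $i$ observes a signal $t_i$, which determines its endowment $e_i>0$ and a convex cost function $C_i:[0,e_i]\to[0,\infty)$ with $C_i(0)=0$. The signal may carry further information about the other LPs or about $R$. The joint distribution of the signals and $R$ is common knowledge. We speak of \emph{complete information} if $R$ and all $e_i$ and $C_i$ are deterministic.

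LP $i$ chooses a deposit $d_i\in[0,e_i]$ as a function of $t_i$. We write
$$
d=\sum_i d_i,\qquad z_i=d-d_i,\qquad s_i=\frac{d_i}{d},\qquad H=\sum_i s_i^2,
$$
with $s_i=0$ if $d=0$. The Herfindahl index $H$ is at least $1/N$ whenever $d>0$. The profit of LP $i$ is
$$
\Pi_i=s_iR(d)-C_i(d_i).
$$

\subsection{Arbitrageurs}

Arbitrageurs pay no fees and return the pool to the external price. Their expected gain from a deposit $x$ is $2p_0Ax$, where $A$ is the arbitrage intensity. This loss is part of $C_i$, along with the costs of capital and hedging. The model of \cite{mc} has $C_i(x)=2p_0(A+r)x$ for all $i$, where $r$ is a common opportunity cost.

\subsection{Liquidity Traders}

\subsubsection{Inelastic Traders.}
These traders pay total fees $B\ge0$ whenever the pool is nonempty.

\subsubsection{Elastic Traders with Caps.}
An elastic trader values the risky asset at $\gamma$ or $\gamma^{-1}$ times its price, where $\gamma>1/(1-f)$. By \cite[Lemma 1]{mc}, its optimal unconstrained order has value $\alpha(\gamma)d$, where
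$$
\alpha(\gamma)=p_0\Big(\sqrt{\tfrac{\gamma}{1-f}}-\tfrac1{1-f}\Big)>0.
$$
We give each trader a cap $\kappa\in(0,\infty]$ on the value of its order. Such caps are mentioned in \cite{mc} as a possible origin of inelastic demand. A measure $\nu$ on pairs $(\gamma,\kappa)$ gives the expected number of arrivals during $[0,T]$. We assume that revenue is finite and that no single finite value of the saturation depth $\kappa/\alpha(\gamma)$ has positive mass.

\section{Main Results}

We solve the game backwards, starting with the revenue that traders generate at a given depth.

\begin{lemma}\label{lem:demand}
The fee revenue has the form
\begin{equation}\label{eq:R}
R(d)=B\,\ind\{d>0\}+bd+\int\min\{d,k\}\,\mu(\mathrm{d}k),
\end{equation}
where $B,b\ge0$ and $\mu$ is an atomless measure on $(0,\infty)$. The curves that arise are exactly the nondecreasing concave functions with $R(0)=0$ that are differentiable on $(0,\infty)$. For $d>0$,
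\begin{equation}\label{eq:S}
R'(d)=b+\mu((d,\infty)),\qquad S(d):=R(d)-dR'(d)=B+\int_{(0,d)}k\,\mu(\mathrm{d}k).
\end{equation}
\end{lemma}

The affine demand of \cite{mc} is the case $\mu=0$. The quantity $S(d)$ is the revenue from traders who would not trade more in a deeper pool. We set $S(0)=0$ and $R'(0)=\lim_{x\downarrow0}R(x)/x\in[0,\infty]$.

An \emph{equilibrium} is a profile in which, almost surely, each $d_i$ maximizes $\Ex[\Pi_i\mid t_i]$ given the strategies of the other LPs. Signals may contain randomness that does not affect payoffs, so this includes mixed and correlated equilibria. Our upper bounds apply to every equilibrium, and we do not address existence in general. We denote the total expected equilibrium profit by $\Pi^*=\Ex[\sum_i\Pi_i]$.

Define the marginal fee income of LP $i$ and its conditional expectation by
\begin{equation}\label{eq:m}
m_i=R'(d)+\frac{z_i}{d^2}S(d),\qquad c_i=\Ex[m_i\mid t_i],
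\end{equation}
where $m_i=R'(0)$ if $d=0$.

\begin{lemma}\label{lem:eq}
A profile is an equilibrium if and only if, almost surely and for every $i$, we have $c_i<\infty$ and
\begin{equation}\label{eq:foc}
C_i(x)\ge c_ix-K_i\quad\text{for all }x\in[0,e_i],\qquad\text{where }K_i=c_id_i-C_i(d_i).
\end{equation}
In an equilibrium, $K_i\ge0$, the event $\{B>0,\ d=0\}$ has probability zero, and
\begin{equation}\label{eq:profit}
\Pi^*=\Ex[H\,S(d)]+K,\qquad\text{where }K=\sum_i\Ex[K_i].
\end{equation}
\end{lemma}

Lemma \ref{lem:eq} says that the LPs keep the fraction $H$ of the saturated revenue. They also keep a rent $K$, which comes from rising marginal costs and binding endowments. In the symmetric equilibrium of \cite{mc} we have $H=1/N$, $S(d)=B$ and $K=0$, and we recover their profit $B/N$.

We compare $\Pi^*$ with two benchmarks. Each is a supremum of
$$
\Ex\Big[R\Big(\sum_iy_i\Big)-\sum_iC_i(y_i)\Big]
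$$
over deposits $y_i\in[0,e_i]$. The \emph{monopoly profit} $\Pmon$ lets each $y_i$ depend on all signals, as it would if one agent owned all the endowments. The \emph{cooperative profit} $\Pcoop$ lets $y_i$ depend only on $t_i$. The two agree under complete information. The \emph{price of anarchy} of a class of instances is the least $\rho$ such that $\Pmon\le\rho\,\Pi^*$ in every equilibrium of every instance in the class.

\begin{theorem}\label{thm:main}
Let $N\ge2$, and let $\Lambda$ be given by \eqref{eq:Lambda}. Every equilibrium satisfies the following bounds.
\begin{enumerate}
\item[(a)] For arbitrary signals and possibly uncertain demand,
$$
\Pcoop\le N\,\Pi^*.
$$
Moreover, $\Pmon\le N\,\Pi^*$ if information is complete, or if $\mu=0$ and $b$ is deterministic.
\item[(b)] If demand is known and the signals are independent, then
$$
\Pmon\le\Lambda(2N-1)\,\Pi^*.
$$
\item[(c)] If demand is known and the signals are arbitrary, then
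$$
\Pmon\le\Lambda(N^2-N+1)\,\Pi^*.
$$
\end{enumerate}
For every $N$, none of these factors can be lowered, even with known demand, linear costs, equal endowments and signals that take at most two values.
\end{theorem}

With ten LPs, the three factors are $10$, about $19.12$ and about $91.02$. With two LPs, the factors in (b) and (c) both equal $(3+\sqrt{10})/2$.

The quadratic loss arises as follows. Usually just one LP has a low cost, and it supplies the pool alone. Occasionally all LPs have low costs, and they overfill the pool. An LP that cannot tell these situations apart loses in the crowded state most of what it earns when alone. A monopolist sees which state has occurred and avoids these losses.

The next lemma is the main step towards (b) and (c). It removes the revenue curve and the cost functions from the problem. For $k>0$, let
$$
w_i^k=\ind\{d>k\}\Big(1-\frac{kz_i}{d^2}\Big)\in[0,1],\qquad v_i^k=\Ex[w_i^k\mid t_i],\qquad M^k=\max_iv_i^k.
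$$
We call $h\in(0,1]$ a \emph{concentration bound} for an equilibrium if $H\ge h$ almost surely on $\{d>0\}$. The value $h=1/N$ always qualifies.

\begin{lemma}\label{lem:reduction}
Let demand be known. Consider an equilibrium with concentration bound $h$, and let $\rho\ge1/h$. If
\begin{equation}\label{eq:key}
\Ex[M^k]\le\rho\,\Ex[H\,\ind\{d>k\}]\qquad\text{for every }k>0,
\end{equation}
then $\Pmon\le\rho\,\Pi^*$.
\end{lemma}

Condition \eqref{eq:key} involves only the joint distribution of signals and deposits. This also lets us treat intermediate amounts of correlation.

\begin{theorem}\label{thm:groups}
Let demand be known. Suppose that the LPs are partitioned into groups of size at most $g$ and that the signal vectors of the groups are independent. Then every equilibrium with concentration bound $h$ satisfies
$$
\Pmon\le\frac{g+1}{h}\,\Pi^*.
$$
In particular, the price of anarchy is at most $(g+1)N$. If $g\ge2$ divides $N$, it is at least $g(N-1)+1$.
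\end{theorem}

Theorem \ref{thm:groups} shows that the loss stays linear in $N$ as long as correlation is confined to groups of bounded size. Its first bound does not involve $N$ at all. For example, suppose that signals are independent and that some LP always holds at least a fifth of the pool. Then the LPs keep at least $1/50$ of the monopoly profit, however many of them there are.

\section{Limits of the Guarantees}

We now examine three assumptions behind Theorem \ref{thm:main}. Recall that a \emph{coarse correlated equilibrium} is a distribution over deposit profiles in which no LP gains by committing in advance to a fixed deposit.

\begin{proposition}\label{prop:limits}
Let $N=2$ and let costs be linear. In each of the following cases, no finite $\rho$ guarantees $\Pmon\le\rho\,\Pi^*$.
\begin{enumerate}
\item[(a)] The signals are independent, but demand is not known.
\item[(b)] Information is complete, but $R$ may have a kink.
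\item[(c)] Information is complete and the LPs are identical, but $\Pi^*$ is the profit in a coarse correlated equilibrium.
\end{enumerate}
\end{proposition}

Ma and Crapis also compare monopoly with equilibrium after adding the surplus of elastic traders to LP profit. For fixed parameters of their model, this ratio is bounded in $N$, because traders benefit from the excess liquidity \cite[Theorem 2]{mc}. With private costs there need not be any excess liquidity. Let $U(d)$ be the expected surplus of the elastic traders at depth $d$. We use only that $U$ is finite and nondecreasing, with $U(0)=0<U(1)$.

\begin{proposition}\label{prop:traders}
There is a family of instances with two LPs, independent signals, linear costs and one fixed, known population of traders, in which the ratio of LP profit plus trader surplus under the monopolist to the same sum in an equilibrium is unbounded.
\end{proposition}

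In these instances, an LP with a thin margin stays out because a cheaper rival might enter. The rival rarely does, so the pool is usually empty. A monopolist would always supply it.

\section{Appendix}

Throughout the appendix, $n=N-1$.

\subsection{Proof of Lemma \ref{lem:demand}}

The output of a constant product pool is concave in the input, so a trader's utility is concave in its order size. A trader with cap $\kappa$ therefore trades $\min\{\alpha(\gamma)d,\kappa\}$ and pays the fee $f\alpha(\gamma)\min\{d,k\}$, where $k=\kappa/\alpha(\gamma)$. Consider the image of the measure $f\alpha(\gamma)\,\nu$ under $(\gamma,\kappa)\mapsto k$. Let $b$ be its mass at $\infty$, and let $\mu$ be its restriction to $(0,\infty)$. This gives \eqref{eq:R}, and each term there is nondecreasing and concave.

By Tonelli's theorem,
$$
\int\min\{d,k\}\,\mu(\mathrm{d}k)=\int_0^d\mu((u,\infty))\,\mathrm{d}u.
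$$
The integrand on the right is finite for $u>0$, and it is continuous because $\mu$ is atomless. Differentiability and \eqref{eq:S} follow.

Conversely, let $R$ be nondecreasing, concave and differentiable on $(0,\infty)$, with $R(0)=0$. Then $R'$ is continuous, nonnegative and nonincreasing on $(0,\infty)$. Setting $B=R(0+)$, $b=\lim_{u\to\infty}R'(u)$ and $\mu((u,\infty))=R'(u)-b$ gives \eqref{eq:R}. Traders with a single value of $\gamma$ and suitably distributed caps generate this $b$ and $\mu$. \qed

\subsection{Proof of Lemma \ref{lem:eq}}

Let $\psi(x,z)=xR(x+z)/(x+z)$, with the convention $0/0=0$. By \eqref{eq:R},
$$
\psi(x,z)=\frac{Bx}{x+z}+bx+\int\min\Big\{x,\frac{kx}{x+z}\Big\}\,\mu(\mathrm{d}k).
$$
Hence $\psi$ is nondecreasing and concave in $x\ge0$. It is differentiable at every $x>0$. If $d>0$, its right derivative in $x$ at $(d_i,z_i)$ is
$$
\frac{z_i}{d^2}R(d)+\frac{d_i}{d}R'(d)=m_i.
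$$
If $d=0$, the right derivative is $R'(0)=m_i$.

Fix $t_i$ and consider the concave function $F(x)=\Ex[\psi(x,z_i)\mid t_i]$. The right difference quotients of $\psi$ at $d_i$ are nonnegative and increase to $m_i$. By monotone convergence, $F$ has right derivative $c_i$ at $d_i$. If $d_i>0$, the left difference quotients lie in $[0,\psi(d_i,z_i)/d_i]$. By dominated convergence, the left derivative of $F$ is then also $c_i$, and it is finite.

Suppose that $d_i$ is a best response. For $x\in[0,e_i]\setminus\{d_i\}$ and $\theta\in(0,1]$, optimality and convexity give
$$
F(d_i+\theta(x-d_i))-F(d_i)\le\theta\,\big(C_i(x)-C_i(d_i)\big).
$$
Dividing by $\theta$ and letting $\theta\downarrow0$ yields $c_i(x-d_i)\le C_i(x)-C_i(d_i)$. If $d_i=0$, the choice $x=e_i$ shows that $c_i<\infty$. This proves \eqref{eq:foc}. Conversely, \eqref{eq:foc} and concavity give
$$
F(x)-F(d_i)\le c_i(x-d_i)\le C_i(x)-C_i(d_i),
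$$
so $d_i$ is a best response.

Now consider an equilibrium. Taking $x=0$ in \eqref{eq:foc} gives $K_i\ge0$. Since $c_i<\infty$ almost surely, also $m_i<\infty$ almost surely. On $\{B>0,\ d=0\}$ we have $m_i=\infty$, so this event is null. Finally, substituting $R(d)=S(d)+dR'(d)$ gives, for $d>0$,
$$
s_iR(d)-d_im_i=s_iS(d)-s_i(1-s_i)S(d)=s_i^2S(d).
$$
Both sides vanish almost surely on $\{d=0\}$. As $d_i$ is a function of $t_i$, we have $\Ex[d_im_i]=\Ex[d_ic_i]$. Thus $\Ex[\Pi_i]=\Ex[s_i^2S(d)]+\Ex[K_i]$, and summing over $i$ gives \eqref{eq:profit}. \qed

\subsection{Proof of Lemma \ref{lem:reduction}}

The quantity $1-w_i^k$ equals $1$ for $k\ge d$ and $kz_i/d^2$ for $k<d$. By \eqref{eq:S} and \eqref{eq:m}, dropping the term with $B$,
$$
m_i\ge b+\int(1-w_i^k)\,\mu(\mathrm{d}k).
$$
This also holds when $d=0$, since $R'(0)\ge b+\mu((0,\infty))$. Take expectations conditional on $t_i$. Since $b$ and $\mu$ are deterministic, Tonelli's theorem gives
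$$
\infty>c_i\ge b+\int(1-v_i^k)\,\mu(\mathrm{d}k)\ge b+\int(1-M^k)\,\mu(\mathrm{d}k).
$$
Let $y_1,\dots,y_N$ be any feasible deposits, with sum $Y$. By \eqref{eq:R}, \eqref{eq:foc} and the last display,
\begin{align*}
R(Y)-\sum_iC_i(y_i)
&\le B+\int\big(\min\{Y,k\}-Y(1-M^k)\big)\,\mu(\mathrm{d}k)+\sum_iK_i\\
&\le B+\int kM^k\,\mu(\mathrm{d}k)+\sum_iK_i.
\end{align*}
The second step uses $0\le M^k\le1$, which bounds the integrand by $\min\{Y,k\}M^k$. The inequality holds state by state, so
$$
\Pmon\le B+\int k\,\Ex[M^k]\,\mu(\mathrm{d}k)+K.
$$
On the other hand, \eqref{eq:S} and \eqref{eq:profit} give
$$
\Pi^*=B\,\Ex[H]+\int k\,\Ex[H\,\ind\{d>k\}]\,\mu(\mathrm{d}k)+K.
$$
We compare the two expressions term by term. If $B>0$, then $d>0$ almost surely, so $\rho\,\Ex[H]\ge\rho h\ge1$. The integrals are compared by \eqref{eq:key}. Finally, $K\le\rho K$. \qed

\subsection{Proof of Theorem \ref{thm:main}: Upper Bounds}

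\subsubsection{Part (a).}
Let each $y_i$ be a feasible deposit that depends only on $t_i$, and let $Y=\sum_iy_i$. Concavity of $R$ and $R'(d)\le m_i<\infty$ give
$$
R(Y)\le S(d)+R'(d)Y\le S(d)+\sum_im_iy_i.
$$
By \eqref{eq:foc}, $\Ex[m_iy_i]=\Ex[c_iy_i]\le\Ex[C_i(y_i)+K_i]$. Hence
$$
\Pcoop\le\Ex[S(d)]+K\le N\,\Pi^*,
$$
where the last step uses \eqref{eq:profit}, $S(0)=0$, and $H\ge1/N$ on $\{d>0\}$. Under complete information, $\Pmon=\Pcoop$.

If $\mu=0$ and $b$ is deterministic, then $c_i\ge b$, and $S(d)=B$ almost surely. By \eqref{eq:foc}, all feasible deposits satisfy $R(Y)-\sum_iC_i(y_i)\le B+\sum_iK_i$ state by state. So $\Pmon\le\Ex[S(d)]+K\le N\,\Pi^*$.

\subsubsection{Preliminaries for Parts (b) and (c).}
Let $Q(s)=s^2+(1-s)^2/n$. By the Cauchy--Schwarz inequality, $H\ge Q(s_j)$ for every $j$ whenever $d>0$.

\begin{lemma}\label{lem:quad}
For all $s\in[0,1]$,
$$
2-s\le\Lambda(2N-1)\,Q(s)\qquad\text{and}\qquad n+s\le\Lambda(N^2-N+1)\,Q(s).
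$$
Each inequality is an equality for some $s\in(0,1)$.
\end{lemma}

\begin{proof}
Each left side has the form $\beta_1s+\beta_2(1-s)$, with $(\beta_1,\beta_2)=(1,2)$ or $(N,n)$. In both cases $|\beta_1-\beta_2|=1$, and $\tau=\beta_1+n\beta_2$ is the argument of $\Lambda$. Define the vectors
$$
u=\Big(s,\frac{1-s}{\sqrt n}\Big),\qquad a=(1,\sqrt n),\qquad a'=(\beta_1,\beta_2\sqrt n).
$$
Then $|u|^2=Q(s)$ and $\langle a,u\rangle=1$, so the left side equals $\langle a,u\rangle\langle a',u\rangle$. This quadratic form in $u$ has eigenvectors $a/|a|\pm a'/|a'|$, with eigenvalues $\frac12(\langle a,a'\rangle\pm|a||a'|)$. Here
$$
\langle a,a'\rangle=\tau,\qquad |a|^2|a'|^2=\tau^2+n(\beta_1-\beta_2)^2=\tau^2+n.
$$
The larger eigenvalue is therefore $\Lambda(\tau)$, which proves the inequality. Its eigenvector has positive entries. When scaled so that $\langle a,u\rangle=1$, it corresponds to some $s\in(0,1)$. \qed
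\end{proof}

The factors in (b) and (c) are at least $N$. By Lemma \ref{lem:reduction} with $h=1/N$, it suffices to prove \eqref{eq:key}. We prove it for arbitrary nonnegative deposits $d_i$ that are functions of $t_i$. Dividing all deposits by $k$, we may assume that $k=1$, and we drop the superscript. On $\{d>1\}$ we have
\begin{equation}\label{eq:sumw}
\sum_iw_i=N-\frac nd.
\end{equation}

\subsubsection{Part (b).}
Let $\varphi(z)=1-1/\max\{1,z\}$. This function is nondecreasing and vanishes on $[0,1]$. For $d>1$ and $0\le z\le d$,
\begin{equation}\label{eq:phi}
w_i=\varphi(d)+\frac{s_i}{d},\qquad
\varphi(d)-\varphi(z)=\frac{d-\max\{1,z\}}{d\max\{1,z\}}\le\frac{d-z}{d}.
\end{equation}
In particular $w_i\ge\varphi(z_i)$. This also holds when $d\le1$, as both sides are then zero.

Let $a_i=\Ex[\varphi(z_i)]$. Since $z_i$ is independent of $t_i$, we get $v_i\ge a_i$. Fix an index $j$ that maximizes $a_j$; this index is not random. Every difference $v_i-a_i$ is nonnegative, so
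$$
M\le a_j+\sum_i(v_i-a_i).
$$
Taking expectations,
$$
\Ex[M]\le\Ex\Big[\sum_iw_i-\sum_{i\ne j}\varphi(z_i)\Big].
$$
The expression in brackets vanishes if $d\le1$. If $d>1$, then \eqref{eq:phi} and $\varphi(d)+1/d=1$ show that it equals
$$
1+\sum_{i\ne j}\big(\varphi(d)-\varphi(z_i)\big)\le1+\sum_{i\ne j}s_i=2-s_j.
$$
By Lemma \ref{lem:quad}, this is at most $\Lambda(2N-1)H$, which proves \eqref{eq:key}.

\subsubsection{Part (c).}
Let $\rho=\Lambda(N^2-N+1)$. Call LP $i$ \emph{large} if $d_i>1$, and let $\ell$ be the number of large LPs. For a large LP, $(d_i+z_i)^2\ge4d_iz_i$ gives $w_i\ge1-\frac1{4d_i}\ge\frac34$. Being large is determined by $t_i$, so a large LP also has $v_i\ge\frac34$. At least $(\ell-1)^+$ large LPs remain after we remove one LP that attains $M$. Therefore
$$
M\le\sum_iv_i-\tfrac34(\ell-1)^+.
$$
Since $\ell\ge1$ implies $d>1$, taking expectations and using \eqref{eq:sumw} gives
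$$
\Ex[M]\le\Ex[\Phi\,\ind\{d>1\}],\qquad\text{where }\Phi=N-\frac nd-\frac34(\ell-1)^+.
$$
It remains to show that $\Phi\le\rho H$ whenever $d>1$. Note that $\rho H\ge\rho/N\ge n+\frac1N$.

If $\ell\le1$, let $j$ be an LP with the largest deposit. All other deposits are at most $1$, so $z_j\le n$. By Lemma \ref{lem:quad},
$$
\Phi\le N-\frac{z_j}{d}=n+s_j\le\rho\,Q(s_j)\le\rho H.
$$

If $\ell=2$, let $\sigma$ be the combined share of the two large LPs. The other LPs deposit $(1-\sigma)d\le n$ in total, so $\Phi\le n+\sigma-\frac34$. If $\sigma\le\frac34+\frac1N$, then $\Phi\le n+\frac1N\le\rho H$. Otherwise $\sigma\le1$ forces $N\ge5$, and $H\ge\sigma^2/2>\frac14$. Since $\rho>Nn$, we get $\rho H>\frac54n\ge n+\frac14\ge\Phi$.

If $\ell\ge3$, then $\Phi\le N-\frac32<n\le\rho H$. \qed

\subsection{Proof of Theorem \ref{thm:main}: Lower Bounds}

\subsubsection{Part (a).}
We use the symmetric instance of \cite{mc} with inelastic demand only. Let $R(d)=\ind\{d>0\}$, $C_i(x)=x$ and $e_i=1$. The deposits $d_i=n/N^2$ give $m_i=1$. By Lemma \ref{lem:eq}, they form an equilibrium with $\Pi^*=1/N$. Arbitrarily small deposits show that $\Pcoop=\Pmon=1$.

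\subsubsection{A Common Construction.}
For $\eta>0$, let $R_\eta$ be the curve \eqref{eq:R} with $B=b=0$ and with $\mu$ the uniform probability measure on $[1,1+2\eta]$. Then $R_\eta(d)=d$ for $d\le1$, and $R_\eta(d)=1+\eta$ for $d\ge1+2\eta$.

\begin{lemma}\label{lem:lower}
Let $x_1,\dots,x_N>0$ have sum $\xi>1$, and let $\theta\in(0,1]$. Consider a distribution of signals $t\in\{0,1\}^N$ with the following properties.
\begin{enumerate}
\item[(i)] The event $G=\{t=(1,\dots,1)\}$ has positive probability, and $\sum_ix_it_i\le1$ almost surely outside $G$.
\item[(ii)] There are disjoint events $E_i\subseteq\{t_i=1\}$, determined by $t$, such that $\Prob(E_i)\ge\theta\,\Prob(t_i=1)$ for every $i$.
\end{enumerate}
Then the supremum of $\Pmon/\Pi^*$ over equilibria of instances with these signals, known demand, linear costs and equal endowments is at least
$$
\theta\cdot\frac{N-n/\xi}{\sum_i(x_i/\xi)^2}.
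$$
\end{lemma}

\begin{proof}
Take $R=R_\eta$ with $1+2\eta<\xi$, endowments $e_i=\xi$ and deposits $d_i=x_it_i$. Outside $G$ we have $m_i=1$ and $S(d)=0$. On $G$ we have $S(d)=1+\eta$ and $m_i=1-\omega_i$, where
$$
\omega_i=1-(1+\eta)\frac{\xi-x_i}{\xi^2}\in(0,1).
$$
Hence $c_i=1-\omega_i\Prob(G\mid t_i)>0$. Define the costs by $C_i(x)=c_ix$. By Lemma \ref{lem:eq}, the profile is an equilibrium with $K=0$, and
$$
\Pi^*=\Prob(G)\,(1+\eta)\sum_i(x_i/\xi)^2.
$$
The monopolist can deposit one unit from the endowment of LP $i$ on $E_i$, and nothing else. On $E_i$ this earns $1-c_i=\omega_i\Prob(G)/\Prob(t_i=1)$. Therefore
$$
\Pmon\ge\theta\,\Prob(G)\sum_i\omega_i=\theta\,\Prob(G)\Big(N-(1+\eta)\frac n\xi\Big).
$$
Divide by $\Pi^*$ and let $\eta\downarrow0$. \qed
\end{proof}

\subsubsection{Part (b).}
Let $s\in(0,1)$ give equality in the first inequality of Lemma \ref{lem:quad}. Put $\sigma=(1-s)/n$ and $\xi=1/(1-\sigma)>1$. Let $x_1=s\xi$, and let $x_i=\sigma\xi$ for $i\ge2$. Let $t_1=1$ surely, and let $t_2,\dots,t_N$ be independent, each equal to $1$ with probability $q\in(0,1)$.

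Outside $G$ the total deposit is at most $(1-\sigma)\xi=1$, so (i) holds. Let $E_1$ be the event that $t_2=\dots=t_N=0$. For $i\ge2$, let $E_i$ be the event that $t_i$ is the only one of $t_2,\dots,t_N$ equal to $1$. Then (ii) holds with $\theta=(1-q)^n$. We have $N-n/\xi=1+n\sigma=2-s$ and $\sum_i(x_i/\xi)^2=Q(s)$. As $q\downarrow0$, the bound of Lemma \ref{lem:lower} tends to $(2-s)/Q(s)=\Lambda(2N-1)$.

\subsubsection{Part (c).}
Let $s\in(0,1)$ give equality in the second inequality of Lemma \ref{lem:quad}. Put $\xi=n/(1-s)>1$. Let $x_1=s\xi$, and let $x_i=1$ for $i\ge2$. With probability $q\in(0,1)$, all signals equal $1$; call this event $E_1=G$. For each $i\ge2$, with probability $(1-q)/n$, only $t_i$ equals $1$; call this event $E_i$.

Then (i) holds, and (ii) holds with $\theta=(1-q)/(1-q+nq)$. We have $N-n/\xi=n+s$ and $\sum_i(x_i/\xi)^2=Q(s)$. As $q\downarrow0$, the bound of Lemma \ref{lem:lower} tends to $(n+s)/Q(s)=\Lambda(N^2-N+1)$. \qed

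\subsection{Proof of Theorem \ref{thm:groups}}

For the upper bound we verify \eqref{eq:key} with $\rho=(g+1)/h$, again scaling to $k=1$. Let $Z_i\le z_i$ be the total deposit outside the group of LP $i$, and let $a_i=\Ex[\varphi(Z_i)]$. Since $w_i\ge\varphi(Z_i)$ and $Z_i$ is independent of $t_i$, we have $v_i\ge a_i$. Also $a_i\le\Ex[\varphi(d)]$. Hence $M\le\Ex[\varphi(d)]+\sum_i(v_i-a_i)$, and
$$
\Ex[M]\le\Ex\Big[\varphi(d)+\sum_i\big(w_i-\varphi(Z_i)\big)\Big].
$$
The expression in brackets vanishes if $d\le1$. If $d>1$, then by \eqref{eq:phi} it equals
$$
1+\sum_i\big(\varphi(d)-\varphi(Z_i)\big)\le1+\sum_i\frac{d-Z_i}{d}\le1+g,
$$
because each deposit is counted at most $g$ times in $\sum_i(d-Z_i)$. Thus
$$
\Ex[M]\le(g+1)\,\Prob(d>1)\le\rho\,\Ex[H\,\ind\{d>1\}],
$$
and Lemma \ref{lem:reduction} applies.

For the lower bound, form $N/g$ independent groups of size $g\ge2$ and take a small $q>0$. Within a group, all signals equal $1$ with probability $q^2$. For each member, with probability $q$, that member alone has signal $1$. Otherwise all signals in the group are $0$. Let $x_i=1/(N-g+1)$, so that $\xi=N/(N-g+1)>1$.

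Outside $G$, some group has at most one signal equal to $1$. So at most $N-g+1$ LPs deposit, and condition (i) of Lemma \ref{lem:lower} holds. Let $E_i$ be the event that $t_i$ is the only signal equal to $1$ among all $N$ LPs. Condition (ii) holds with
$$
\theta=\frac{(1-gq-q^2)^{N/g-1}}{1+q}.
$$
As $q\downarrow0$, the bound of Lemma \ref{lem:lower} tends to
$$
N\Big(N-\frac n\xi\Big)=N^2-(N-1)(N-g+1)=g(N-1)+1.
$$
\qed

\subsection{Proof of Proposition \ref{prop:limits}}

In all three examples, $e_1=e_2=1$.

\subsubsection{Part (a).}
Let $t_1$ and $t_2$ be independent fair bits, and let $C_i(x)=x$. Let $R(d)=\frac32d$ if $t_1=t_2$, and $R=0$ otherwise. Each LP expects fees of $\frac34$ per unit, so depositing nothing is an equilibrium, with $\Pi^*=0$. The monopolist deposits only when $t_1=t_2$ and earns $\frac12$ in expectation.

\subsubsection{Part (b).}
Let $R(d)=\min\{d,1\}$, $C_1(x)=x$ and $C_2(x)=(1-\delta)x$, where $\delta\in(0,1)$. Consider the deposits $(1-\delta,\delta)$. LP $1$ earns zero and can never earn more. The profit of LP $2$ is concave in its deposit. At $d_2=\delta$ it has left derivative $\delta$ and right derivative $0$. So the profile is an equilibrium, with $\Pi^*=\delta^2$, while $\Pmon=\delta$.

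\subsubsection{Part (c).}
Let $0<\delta\le\frac14$, $R=R_\delta$ and $C_i(x)=(1-\delta)x$. Play $(1,0)$ and $(0,1)$ with probability $(1-q)/2$ each, and play $(1,1)$ with probability $q$. The total expected profit is $(1-q)\delta+q(3\delta-1)$. Since $3\delta-1<4\delta^2\le\delta$, we can choose $q$ so that this equals $4\delta^2$. Each LP then earns $2\delta^2$.

Suppose that an LP commits to $x\in[0,1]$. If its rival deposits $0$, it earns $\delta x$. If its rival deposits $1$, it earns $\delta x-xL$, where
$$
L=1-\frac{R(1+x)}{1+x}\ge\frac{(x-\delta)^+}{1+x}\ge\frac{(x-\delta)^+}{2}.
$$
Here we used $R(d)\le\min\{d,1+\delta\}$. The rival deposits $1$ with probability at least $\frac12$. So the deviation earns at most
$$
\delta x-\frac{x(x-\delta)}{4}\le\Big(\frac{5\delta}{4}\Big)^2<2\delta^2.
$$
The distribution is thus a coarse correlated equilibrium with profit $4\delta^2$, while $\Pmon\ge\delta$. \qed

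\subsection{Proof of Proposition \ref{prop:traders}}

Fix a population of traders with a single value of $\gamma$ that generates $R=R_{1/2}$. Then $R(\frac32)=\frac{11}8$ and $R'(\frac32)=\frac12$. Let $e_1=e_2=2$ and $q\in(0,1)$. LP $1$ has the known unit cost $1-q/12$. LP $2$ privately has unit cost $\frac12$ with probability $q$, and unit cost $2$ otherwise.

Let LP $1$ deposit nothing. Let LP $2$ deposit $\frac32$ when its cost is low, and nothing otherwise. Then $c_1=(1-q)+\frac{11}{12}q=1-q/12$. Also $c_2=\frac12$ when the cost of LP $2$ is low, and $c_2=1$ when it is high. By Lemma \ref{lem:eq}, this is an equilibrium. In it, LP profit plus trader surplus equals $q\big(\frac58+U(\frac32)\big)$.

Marginal revenue equals $1$ below depth $1$, which exceeds the unit cost of LP $1$. A profit-maximizing monopolist therefore deposits at least $1$ in both states. Its profit is nonnegative, so LP profit plus trader surplus is at least $U(1)>0$. The ratio of the two sums tends to infinity as $q\downarrow0$. \qed

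\end{document}
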